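# SHARP RE-EXAMINATION DELAYS FOR AGE-AWARE DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data selection for reinforcement fine-tuning often relies on cached scores, which are corrected only when a prompt is selected again. Order-RFT adds an age bonus of slope $\beta$ to each score, draws $s$ of the $n$ prompts uniformly, and keeps the top $q$. Its main theorem assumes scores in $[-B_u,B_u]$ and bounds the mean re-examination delay, after a burn-in, by about $n^2/(sq)$. Under the same hypotheses we prove the bound $n/q+1$, which is optimal to within one step. We also determine the mean delay from every rank to within one step, identify its distribution, and give matching tail bounds. We then remove both the burn-in and the bound on scores, assuming only a stochastic upper envelope that need not have any finite moment. For bounded scores and $q<s$, the worst-case mean gap between selections is $2B_u/\beta+n/q$, up to one step. Across the pool, ages are stochastically within $2B_u/\beta$ steps of those under any online rule with the same windows and budget. All results allow adaptive scores and arbitrary tie-breaking.

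## 1 INTRODUCTION

Rollouts are expensive in reinforcement fine-tuning (RFT), so a selector saves computation only if it chooses prompts before generating their responses. It therefore works with old scores, and a prompt with a low old score may never get the rollout that would correct it. Order-RFT (Anonymous, 2027) counters this with a linear age bonus, placed inside the window and top-$q$ scheme of Ordered SGD (Kawaguchi & Lu, 2020) and OrderDP (Jin et al., 2026).

The best delay guarantee we know for this rule is Theorem 3.4 of Anonymous (2027). It observes that a sufficiently old prompt outranks every newly refreshed one, and derives a mean delay of at most $(n/s)\lceil n/q\rceil$. This is about $n/s$ passes over the data. For 40,000 prompts and that paper's window of 512, it is 78 passes, whereas the training curves reported there cover five.

Related processes have been studied in other fields. In coupon collecting, Sharif & Hassibi (2007) and Xu & Tang (2011) analyze the time to complete a collection when one of $s$ offered coupons is kept. Doumas & Spektor (2026) prove Gumbel limits when one coupon, or every new coupon, is kept. In scheduling, Li et al. (2015) add the time since last service to a priority, and Sun & Kompella (2023) prove stochastic optimality of maximum-age-first policies by coupling. Rank errors and delays in relaxed priority queues are analyzed by Walzer & Williams (2024) and Williams & Sanders (2025), for a process that samples queues rather than items. These results do not give the delay of a specified prompt when $q$ prompts are served at once and adaptive scores decide where they re-enter the ranking.

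Our analysis rests on three observations.

❶ *A waiting prompt advances even when it is outside the window.* The earlier bound counts only the steps at which the prompt is a candidate. Counting every step saves a factor of about $n/s$.

❷ *One convex function of the rank determines the mean delay.* The function is the reciprocal of the average selection probability over the ranks up to the prompt's own. Its convexity gives upper and lower bounds less than one step apart.

❸ *Being overtaken costs at most $1/q$ of a step.* It is therefore enough to control the expected number of high fresh scores. Clipping and burn-in become unnecessary.

The proofs use linear and exponential drift arguments in the tradition of Hajek (1982). The new ingredients are the convexity property and the two potentials, which are accurate enough to give matching bounds for finite $n$, $s$ and $q$.

## 2 PRELIMINARIES

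**Age-aware selection.** Let $n\ge2$, $1\le q\le s\le n$, $p=s/n$, and $\beta=\lambda q/n>0$. Prompt $j\in[n]$ has a cached score $\widehat u_j^t$ and a last-selection time $\tau_j^t$, both initially zero. Its priority at step $t\ge1$ is

$$v_j^t=\widehat u_j^t+\beta(t-\tau_j^t).$$

A uniform $s$-subset $\mathcal B_t$ is drawn independently of the history $\mathcal F_{t-1}$. Its $q$ members of highest priority form $\mathcal Q_t$, with ties broken in any way. Let $\mathcal G_t$ be the history up to this point. Each $j\in\mathcal Q_t$ then receives a real score $Y_j(t)$, and we set $\widehat u_j^{t+1}=Y_j(t)$ and $\tau_j^{t+1}=t$. Other entries are unchanged. Scores may depend arbitrarily on the history and on each other.

**Delay, rank and overtaking.** Fix a finite stopping time $a\ge0$ and an $\mathcal F_a$-measurable prompt $i$. Write $\mathbb P_a$ and $\mathbb E_a$ for conditioning on $\mathcal F_a$, and put

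$$D=\inf\{k\ge1:i\in\mathcal Q_{a+k}\},\qquad u=v_i^{a+1}-\beta .$$

Thus $v_i^{a+k}=u+\beta k$ for $1\le k\le D$. If $i\in\mathcal Q_a$, then $u=Y_i(a)$ and we call $D$ the *revisit gap*. The lower and upper ranks of $i$ are

$$m_k^-=1+\#\{j:v_j^{a+k}>v_i^{a+k}\},\qquad m_k^+=\#\{j:v_j^{a+k}\ge v_i^{a+k}\}.$$

They coincide unless $i$ is tied. We abbreviate $m^\pm=m_1^\pm$. The number of *overtakes* is

$$U=\sum_{1\le k<D}U_k,\qquad U_k=\#\{j\in\mathcal Q_{a+k}:Y_j(a+k)\ge u+\beta k\}.$$

**Rank weights.** In a strict ranking, the prompt of rank $m$ is selected with probability (Kawaguchi & Lu, 2020)

$$\gamma_m=p\sum_{k=0}^{q-1}\binom{m-1}{k}\binom{n-m}{s-1-k}\Big/\binom{n-1}{s-1}.$$

For a uniform window $\mathcal B$, define

$$\mu_m=\sum_{k\le m}\gamma_k=\mathbb E\min\{q,|\mathcal B\cap[m]|\},\qquad g(m)=\frac m{\mu_m}.\tag{1}$$

In particular, $g(1)=n/s$ and $g(n)=n/q$. Let $(N_K)$ be the Markov chain that moves from $x$ to $x-\min\{q,|\mathcal B\cap[x]|\}$, with a new window at each step. Put

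$$S_K(m)=\mathbb E[N_K\mid N_0=m]-\mathbb E[N_K\mid N_0=m-1].$$

We also use the following constants, the last only when $s<n$:

$$b(m)=\Big(\frac mq-\frac ns\Big)_+,\qquad c=1+\frac ns\sqrt{\frac8q},\qquad \varepsilon=\frac1{2\sqrt q},\qquad \ell=-\ln(1-p).$$

**The earlier guarantee.** Theorem 3.4 of Anonymous (2027) assumes that all scores lie in $[-B_u,B_u]$ and that $i$ has already waited $h=\lceil2B_u/\beta\rceil+1$ steps. Suppose at most $M$ competitors have timestamps below $\tau_i+h$. In our notation, its conclusions are

$$\mathbb E_aD\le\min\Big\{\frac1{\gamma_{M+1}},\ \frac ns\Big\lceil\frac nq\Big\rceil\Big\},\qquad 
\mathbb P_a(D>K)\le\min\Big\{(1-\gamma_{M+1})^K,\ \mathbb P\big(\mathrm{Bin}(K,p)<\lceil n/q\rceil\big)\Big\}.\tag{2}$$

These hypotheses give $u\ge B_u$, hence $U=0$. They also give $m^+\le M+1$, because an age difference of $h$ outweighs any difference of scores.

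## 3 MAIN RESULTS

We first determine the delay from a given rank. We then treat unbounded scores and the pool as a whole. Proofs are in Appendices A–C.

### 3.1 The Delay from a Given Rank

**Theorem 3.1 (Re-examination law).** *For every score process,*

$$g(m^-)\ \le\ \mathbb E_aD\ \le\ g(m^+)+\frac{q-1+\mathbb E_aU}{q}.\tag{3}$$

*Suppose further that $U=0$ almost surely, as holds under the hypotheses of (2). Then*

$$\mathbb E_aD<g(m^+)+1\le\frac nq+1,\tag{4}$$

*and for every integer $K\ge0$,*

$$S_K(m^-)\le\mathbb P_a(D>K)\le S_K(m^+).\tag{5}$$

*If also $s<n$, then*

$$(1-\varepsilon)(1-p)^{(K-\lfloor b(m^-)\rfloor)_+}\ \le\ \mathbb P_a(D>K)\ \le\ (1-p)^{(K-b(m^+)-c)_+}.\tag{6}$$

*The lower bounds in (5) and (6) hold without the condition $U=0$. The functions $g$, $S_K$ and $b$ are nondecreasing, so $m^+$ may be replaced by $M+1$ in the setting of (2).*

Consider an untied prompt of rank $m$ with $U=0$. Then (5) is an equality, and the delay distribution does not depend on future scores. The mean is $g(m)$ to within one step, and exactly $g(m)$ when $q=1$. By Lemma A.1,

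$$\max\Big\{\frac mq,\frac ns\Big\}\le g(m)\le\frac1{1-\varepsilon}\max\Big\{\frac mq,\frac ns\Big\}.$$

For $p\le1/2$, (6) gives

$$\mathbb P_a(D>K)=\big(1+O(p+q^{-1/2})\big)(1-p)^{(K-b(m))_+}$$

with an absolute implied constant, uniformly in $K$ and $m$. To this accuracy, the prompt waits $b(m)$ steps and is then selected at its next window visit.

**Corollary 3.2 (Discovery time).** *Let $U=0$ and $s<n$. Suppose $i$ stays useful for $K$ steps, and that its first new rollout misses this with conditional probability at most $\delta_{\rm obs}$. If $0<\delta<1$ and $K\ge b(n)+c+(n/s)\ln(1/\delta)$, the useful state is discovered with probability at least $1-\delta-\delta_{\rm obs}$.*

### 3.2 Re-examination without Clipping or Burn-in

Inequality (3) involves future scores only through their overtakes. A one-sided condition on their marginal laws is enough to control these.

**Assumption 3.3 (Score envelope).** There is a real random variable $Z$ such that, for every $t>a$ and conditionally on $\mathcal G_t$, each fresh score $Y_j(t)$ is stochastically at most $Z$. Write $F(y)=\mathbb P(Z<y)$.

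The assumption requires no lower bound, independence or finite moment. Clipped scores satisfy it with $Z=B_u$.

**Theorem 3.4 (Unbounded scores).** *Under Assumption 3.3, let $\nu(u)>u$ be the unique solution of $\int_u^{\nu(u)}F(y)\,dy=\lambda$. Then*

$$\mathbb E_aD\ <\ 1+\frac{\nu(u)-u}{\beta}\ \le\ 1+\frac nq+\frac{\mathbb E_Z(Z-u)_+}{\beta}.\tag{7}$$

*If $s<n$, then for every integer $K\ge0$,*

$$\mathbb P_a(D>K)\le(1-p)^{-b(m^+)-c}\prod_{k=1}^K\big(1-pF(u+\beta k)\big).\tag{8}$$

The first bound in (7) is finite for every $Z$, since $F(y)\to1$. The next result shows that it is sharp.

**Proposition 3.5 (Worst-case revisit gap).**

*(a) Let $q<s$ and $B_u>0$. Over all processes with scores in $[-B_u,B_u]$, the supremum of the conditional mean revisit gap differs from $2B_u/\beta+n/q$ by at most one.*

*(b) Fix any law of $Z$, any $\lambda>0$ and any $u\le0$. Along any sequence of parameters with $s/q\to\infty$, there are processes satisfying Assumption 3.3 in which the revisit gap after a score $u$ obeys $\beta\,\mathbb E_aD\to\nu(u)-u$.*

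### 3.3 Coverage of the Whole Pool

Let $A_t(K)$ count the prompts that age-aware selection does not select in steps $t-K+1,\dots,t$. Let $A'_t(K)$ be the same count for any *online rule*, meaning one that picks at most $q$ prompts from each window without seeing future windows. Write $\preceq$ for stochastic order.

**Theorem 3.6 (Comparison with every online rule).** *Suppose all scores lie in $[-B_u,B_u]$. Put $h_0=\lfloor2B_u/\beta\rfloor$ and $N_0=n$. For integers $K\ge0$ and $t\ge K+h_0$,*

$$A_t(K+h_0)\ \preceq\ N_K\ \preceq\ A'_t(K).\tag{9}$$

*If $s<n$ and $K^*=b(n)+\ell^{-1}\ln(qn/s)$, then*

$$\mathbb P\big(A_t(K+h_0)>0\big)\le(1-p)^{K-K^*-c-1},\qquad \mathbb P\big(A'_t(K)=0\big)\le(1-p)^{K^*-K-1}.\tag{10}$$

For each $j$, the $j$-th largest age is therefore stochastically at most $h_0$ plus the $j$-th largest age under any online rule. Every such rule needs about $K^*$ steps to cover the pool. The right-hand comparison in (9) is the usual oldest-first coupling (cf. Sun & Kompella, 2023). The left-hand comparison shows that arbitrary bounded scores cost only a shift in time.

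**Relation to the ordered-sampling weights.** The first bound in (2) is the reciprocal of the smallest of $\gamma_1,\dots,\gamma_{M+1}$. Theorem 3.1 replaces the smallest weight by the average. The smallest can be exponentially small in $s$, or zero, while the average is always at least $q/n$.

## 4 NUMERICAL COMPARISON

Table 1 evaluates the bounds at $s=512$ and $q=128$, as in the Order-RFT experiments, with $n=40{,}000$. One pass over the data takes 312.5 steps. The entries come from the formulas above; we ran no training experiments.

Table 1: Guarantees in steps. The first three rows are measured after the burn-in, for an untied prompt.

| Quantity | Bound from (2) | Our upper bound | Our lower bound |
|---|---|---|---|
| Mean delay, rank 40,000 | 24,454 | 313.5 | 312.5 |
| Mean delay, rank 20,000 | 24,454 | 157.25 | 156.25 |
| 99th percentile, rank 40,000 | above 24,000 | 613 | 588 |
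| Full coverage with probability 0.99 | not stated | $h_0+1{,}329$ | 948 (any online rule) |

The guaranteed mean delay falls from about 78 passes to about one.

## 5 CONCLUSION

Once a prompt can no longer be overtaken, its rank determines its re-examination delay, and the worst-case mean is one pass over the data, up to a single step. Each overtake adds at most $1/q$ to the bound, which extends the guarantee to unclipped and heavy-tailed scores. These results describe when scores are refreshed. They make no claim about the accuracy of a fresh score or the convergence of the policy.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

The appendices prove every result. Table 1 follows from (2), (3), (6) and (10).

## REFERENCES

Anonymous. Order-RFT: Age-aware data selection for reinforcement fine-tuning. Under review at ICLR, 2027.

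A. V. Doumas and S. Spektor. Two multi-draw coupon collector models with different retention rules. arXiv:2607.01463, 2026.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

C. Jin, S. Xu, Q. Wang, F. Jia, D. Chen, and T. Zeng. OrderDP: A theoretically guaranteed lossless dynamic data pruning framework. In *ICLR*, 2026.

K. Kawaguchi and H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. In *AISTATS*, 2020.

B. Li, R. Li, and A. Eryilmaz. Throughput-optimal scheduling design with regular service guarantees in wireless networks. *IEEE/ACM Transactions on Networking*, 23, 2015.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

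M. Sharif and B. Hassibi. Delay considerations for opportunistic scheduling in broadcast fading channels. *IEEE Transactions on Wireless Communications*, 6, 2007.

Y. Sun and S. Kompella. Age-optimal multi-flow status updating with errors: A sample-path approach. arXiv:2310.00243, 2023.

S. Walzer and M. Williams. A simple yet exact analysis of the MultiQueue. arXiv:2410.08714, 2024.

M. Williams and P. Sanders. Engineering MultiQueues: Fast relaxed concurrent priority queues. arXiv:2504.11652, 2025.

W. Xu and A. K. Tang. A generalized coupon collector problem. *Journal of Applied Probability*, 48, 2011. arXiv:1010.5608.

## A CONVEXITY AND TWO POTENTIALS

### A.1 Convexity of the rank function

Extend (1) by $\gamma_m=0$, $\mu_m=q$ and $g(m)=m/q$ for $m>n$. Put $\mu_0=0$, $g(0)=1/p$ and $d_m=g(m)-g(m-1)$.

**Lemma A.1.** *The weights $\gamma_m$ are nonincreasing, and $0=d_1\le d_2\le\cdots\le1/q$. Moreover,*

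$$(1-\varepsilon)\min\{pm,q\}\le\mu_m\le\min\{pm,q\}.\tag{11}$$

*Proof.* If $q<s$, let $R$ be the $q$-th smallest element of a uniform $(s-1)$-subset of $[n-1]$. If $q=s$, let $R=n$. In both cases $\gamma_k=p\,\mathbb P(R\ge k)$ for all $k\ge1$, so the weights are nonincreasing.

For $q<s$, the probability $\mathbb P(R=k)$ is proportional to $\binom{k-1}{q-1}\binom{n-1-k}{s-1-q}$ on $q\le k\le n-s+q$. Consecutive probabilities in this range have ratio

$$\frac{k}{k-q+1}\cdot\frac{n-s+q-k}{n-1-k},$$

which is nonincreasing in $k$. Hence $\sum_{j\ge0}\mathbb P(R=k+j)/\mathbb P(R=k)$ is nonincreasing on the support. Its reciprocal is the hazard $\kappa_k=(\gamma_k-\gamma_{k+1})/\gamma_k$, which vanishes below the support. So $\kappa_k$ is nondecreasing on $\{k:\gamma_k>0\}$. This also holds for $q=s$, where $R$ is constant.

Put

$$V_m=\mu_m-m\gamma_{m+1}=\sum_{k\le m}k(\gamma_k-\gamma_{k+1})\ge0.$$

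For $m\ge1$ we have $d_{m+1}=V_m/(\mu_m\mu_{m+1})$, so $d_2\ge0=d_1$. For $m\ge2$, the inequality $d_{m+1}\ge d_m$ is equivalent to

$$(V_m-V_{m-1})\mu_{m-1}\ge V_{m-1}(\gamma_m+\gamma_{m+1}).\tag{12}$$

If $\gamma_m=0$, both sides vanish. Otherwise the left side equals $m\kappa_m\gamma_m\mu_{m-1}$. Monotonicity of the hazard and Chebyshev's sum inequality give

$$V_{m-1}=\sum_{k<m}k\kappa_k\gamma_k\le\kappa_m\sum_{k<m}k\gamma_k\le\kappa_m\frac m2\mu_{m-1}.$$

Together with $\gamma_m+\gamma_{m+1}\le2\gamma_m$, this proves (12). Since $d_m=1/q$ for $m>n$, all increments are at most $1/q$.

The upper bound in (11) follows from (1). For the lower bound we use a mean–variance estimate of the kind introduced by Scarf (1958). Let $\mu(\cdot)$ be the linear interpolation of $(\mu_m)$, which is concave and nondecreasing. Put $x=q/p\le n$ and

$$X=|\mathcal B\cap[\lfloor x\rfloor]|+\xi\,\mathbf 1\{\lfloor x\rfloor+1\in\mathcal B\},$$

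where $\xi$ is an independent Bernoulli variable of mean $x-\lfloor x\rfloor$. This is a sum of pairwise nonpositively correlated indicators, and its mean is $q$. Hence $\operatorname{Var}X\le q$, and

$$\mu(x)=\mathbb E\min\{q,X\}=q-\tfrac12\mathbb E|X-q|\ge(1-\varepsilon)q.$$

Concavity gives (11) for $m\le x$, and monotonicity gives it for $m\ge x$. □

### A.2 The one-step operator

Fix $m\in[n]$, a target $i$, and a set $C$ of $m-1$ other prompts. For a uniform window define

$$X=|\mathcal B\cap C|,\qquad J=\min\{q,X\},\qquad \mathcal E=\{i\in\mathcal B,\ X<q\}.\tag{13}$$

Then $\mathbb P(\mathcal E)=\gamma_m$ and $\mathbb EJ=\mu_{m-1}$. Define a positive linear operator on functions on $[n]$ by

$$(Tf)(m)=\mathbb E\big[f(m-J)\mathbf 1_{\mathcal E^c}\big].$$

**Lemma A.2.** *We have $S_K=T^K1$, and $S_K$ is nonnegative and nondecreasing.*

*Proof.* Let $\phi_K(m)=\mathbb E[N_K\mid N_0=m]$. Since $\min\{q,|\mathcal B\cap(C\cup\{i\})|\}=J+\mathbf 1_{\mathcal E}$,

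$$S_{K+1}(m)=\mathbb E\big[\phi_K(m-J-\mathbf 1_{\mathcal E})-\phi_K(m-1-J)\big]=(TS_K)(m).$$

Also $S_0=1$. For a fixed window and target, adding a prompt to $C$ decreases neither $m-J$ nor $\mathbf 1_{\mathcal E^c}$. So $T$ preserves nonnegative nondecreasing functions. □

### A.3 A linear potential

**Lemma A.3.** *Let $\psi(m)=g(m+q-1)$. Then $Tg\ge g-1$ and $T\psi\le\psi-1$ on $[n]$.*

*Proof.* The identity $\mu_mg(m)-\mu_{m-1}g(m-1)=1$ can be written as

$$\mathbb E\big[g(m)\mathbf 1_{\mathcal E}+Jd_m\big]=\gamma_mg(m)+\mu_{m-1}d_m=1.\tag{14}$$

We claim that, for every window,

$$g(m)-g(m-J)\mathbf 1_{\mathcal E^c}\ \le\ g(m)\mathbf 1_{\mathcal E}+Jd_m\ \le\ \psi(m)-\psi(m-J)\mathbf 1_{\mathcal E^c}.$$

On $\mathcal E^c$, the left side is a sum of $J$ increments $d_k$ with $k\le m$. The right side is a sum of $J$ increments with $k\ge m+q-J\ge m$. Both inequalities follow from Lemma A.1.

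On $\mathcal E$, the first inequality says $Jd_m\ge0$. The second holds because $J\le q-1$ and $\psi(m)\ge g(m)+(q-1)d_m$.

Take expectations and apply (14). □

**Toy example.** For $n=4$, $s=3$, $q=2$, the weights are $(3/4,3/4,1/2,0)$ and $g=(4/3,4/3,3/2,2)$. Solving $e=1+Te$ gives the exact mean delays $(4/3,4/3,5/3,7/3)$. Each lies between $g$ and $g+1/2$, as (3) requires.

### A.4 An exponential potential

For $s<n$ and $x\ge0$, with $1/0=\infty$, define

$$\theta(x)=\frac\ell q\min\Big\{1,\frac{2q}{(q-px)_+^2}\Big\},\qquad \Psi(m)=\exp\int_0^{m+q-1}\theta(x)\,dx.$$

**Lemma A.4.** *For $m\in[n]$ and $j\ge0$,*

$$1\le\Psi(m)\le(1-p)^{-b(m)-c},\qquad \Psi(m+j)\le(1-p)^{-j/q}\Psi(m),\qquad (T\Psi)(m)\le(1-p)\Psi(m).$$

*Proof.* The function $\theta$ is nondecreasing with values in $[0,\ell/q]$, which gives the second claim. Since $\int_0^\infty\min\{1,2q/y^2\}\,dy=2\sqrt{2q}$,

$$0\le\ln\Psi(m)\le\frac\ell q\Big(\frac{2\sqrt{2q}}p+(m+q-1-q/p)_+\Big)\le\ell\,(b(m)+c).$$

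This is the first claim.

For the third, put $k=m-1$ and $z=e^{-q\theta(k)}$. As $m+q-1-J\ge k$, we have $\Psi(m-J)\le\Psi(m)z^{J/q}$. It remains to show that $\mathbb E[z^{J/q}\mathbf 1_{\mathcal E^c}]\le1-p$.

The event $\mathcal E^c$ is the disjoint union of $\{i\in\mathcal B,X\ge q\}$ and $\{i\notin\mathcal B\}$. Given $i\in\mathcal B$, the window contains $s-1$ uniformly chosen other prompts. Given $i\notin\mathcal B$, it contains $s$. Compared with its unconditional law, $X$ is therefore stochastically smaller in the first case and larger in the second. Using $z^{J/q}\le1-(1-z)J/q$, we obtain

$$\mathbb E[z^{J/q}\mathbf 1_{\mathcal E^c}]\le pz\,\mathbb P(X\ge q)+(1-p)\big(1-(1-z)\mu_k/q\big).$$

So it suffices to prove

$$\frac p{1-p}\,q\,\mathbb P(X\ge q)\le\big(e^{q\theta(k)}-1\big)\mu_k.\tag{15}$$

If $q\theta(k)=\ell$, then $e^{q\theta(k)}-1=p/(1-p)$, and (15) follows from $q\,\mathbb P(X\ge q)\le\mu_k$.

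Otherwise $pk<q$ and $q\theta(k)=2\ell q/(q-pk)^2$. The variable $X$ has mean $pk$ and variance at most $kp(1-p)$. By Chebyshev's inequality, the left side of (15) is at most $p^2kq/(q-pk)^2$. The right side is at least this large, because $e^y-1\ge y$, $\ell\ge p$, and $\mu_k\ge pk/2$ by (11). □

## B PROOFS OF THE DELAY BOUNDS

### B.1 Rank dynamics

Decomposing over the values of $a$ shows that $\mathcal B_{a+k}$ is uniform and independent of $\mathcal F_{a+k-1}$. Work on the event $\{D\ge k\}$.

All unselected priorities rise by $\beta$, so their order is preserved. A prompt $j$ selected at step $a+k$ next has priority $Y_j(a+k)+\beta$. If $i$ is not selected, then $j$ is weakly ahead of $i$ at the next step exactly when it is counted in $U_k$.

*Upper rank.* Apply (13) with $C$ the set of the $m_k^+-1$ competitors weakly ahead of $i$. On $\mathcal E$, the target is selected however ties are broken. The members of $C\cup\{i\}$ strictly outrank all other prompts. So if $i$ is not selected, exactly $J$ members of $C$ are. Hence

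$$\{D>k\}\subseteq\mathcal E^c,\qquad m_{k+1}^+=m_k^+-J+U_k\quad\text{on }\{D>k\}.\tag{16}$$

*Lower rank.* Apply (13) with $C$ the set of the $m_k^--1$ competitors strictly ahead of $i$. On $\mathcal E^c$, the target is not selected. At most $J$ members of $C$ are selected, and the others stay strictly ahead. Hence

$$\mathcal E^c\subseteq\{D>k\},\qquad m_{k+1}^-\ge m_k^--J\quad\text{on }\{D>k\}.\tag{17}$$

Consequently, for every nonnegative nondecreasing $f$,

$$\mathbb E_a[f(m_{k+1}^-);D>k]\ge\mathbb E_a[(Tf)(m_k^-);D\ge k].\tag{18}$$

When $U=0$, (16) gives the reverse inequality with $m^+$ in place of $m^-$.

### B.2 The re-examination law

*Proof of Theorem 3.1.* The increments of $\psi$ lie in $[0,1/q]$. By (16) and Lemma A.3,

$$\mathbb E_a[\psi(m_{k+1}^+);D>k]\le\mathbb E_a[\psi(m_k^+)-1;D\ge k]+\frac1q\mathbb E_a[U_k;D>k].$$

Summing over $k\le K$ and using $\psi\ge0$ gives

$$\sum_{k=1}^K\mathbb P_a(D\ge k)\le\psi(m^+)+\frac1q\sum_{k=1}^K\mathbb E_a[U_k;D>k].\tag{19}$$

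Let $K\to\infty$ and use $\psi(m)\le g(m)+(q-1)/q$. This proves the upper bound in (3). Inequality (4) follows because $g(m^+)\le g(n)=n/q$.

For the lower bound in (3), we may assume $\mathbb E_aD<\infty$. By (18) and Lemma A.3,

$$\frac nq\,\mathbb P_a(D>K)\ge\mathbb E_a[g(m_{K+1}^-);D>K]\ge g(m^-)-\sum_{k=1}^K\mathbb P_a(D\ge k).$$

The left side tends to zero as $K\to\infty$, which gives the bound.

For (5), apply (18) with $f=S_{K-k}$ for $k=1,\dots,K$. Lemma A.2 yields $\mathbb P_a(D>K)\ge S_K(m^-)$. When $U=0$, the reverse inequality for $m^+$ yields $\mathbb P_a(D>K)\le S_K(m^+)$.

Lemmas A.2 and A.4 give

$$S_K(m)\le(T^K\Psi)(m)\le(1-p)^{K-b(m)-c}.\tag{20}$$

Since probabilities are at most one, this proves the upper bound in (6).

For the lower bound in (6), put $m=m^-$ and $L=\lfloor b(m)\rfloor$. By (17), on $\{D\ge k\}$ the conditional probability of selection at step $a+k$ is at most $\gamma_{m_k^-}\le p$, and $m_k^-\ge m-q(k-1)$. If $L\ge1$, then $m-qL\ge q/p$. Monotonicity of the weights and (11) give

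$$\mathbb P_a(D\le L)\le\sum_{k=1}^L\gamma_{m-q(k-1)}\le\frac1q\sum_{j=m-qL+1}^m\gamma_j\le1-\frac{\mu_{m-qL}}q\le\varepsilon.$$

The bound $\mathbb P_a(D\le L)\le\varepsilon$ is trivial if $L=0$. At each later step, the target remains unselected with conditional probability at least $1-p$. This proves (6). The monotonicity statements follow from Lemmas A.1 and A.2. □

*Proof of Corollary 3.2.* By (6) and $1-p\le e^{-p}$, we have $\mathbb P_a(D>K)\le\delta$. Add the probability that the rollout misses the useful state. □

### B.3 Unbounded scores

*Proof of Theorem 3.4.* The function $\Lambda(x)=\int_u^{u+\beta x}F(y)\,dy$ is continuous, convex and unbounded on $[0,\infty)$. It vanishes at zero and is strictly increasing wherever it is positive. So $\nu(u)$ exists and is unique.

Put $f_k=F(u+\beta k)$. Assumption 3.3 gives $\mathbb E[U_k\mid\mathcal G_{a+k}]\le q(1-f_k)$, and the event $\{D>k\}$ belongs to $\mathcal G_{a+k}$. Substituting in (19),

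$$\sum_{k=1}^K\big(\mathbb P_a(D=k)+f_k\,\mathbb P_a(D>k)\big)\le\psi(n)=1+\frac{n-1}q.$$

Since $f_k\to1$, this implies $\mathbb E_aD<\infty$. Letting $K\to\infty$ then gives $\mathbb E_a\sum_{k<D}f_k\le(n-1)/q$. By Jensen's inequality and monotonicity of $F$,

$$\Lambda(\mathbb E_aD-1)\le\mathbb E_a\Lambda(D-1)\le\beta\,\mathbb E_a\sum_{k<D}f_k<\lambda.$$

This is the first inequality in (7). The second follows from

$$\nu(u)-u=\lambda+\int_u^{\nu(u)}(1-F(y))\,dy\le\lambda+\mathbb E_Z(Z-u)_+.$$

For the tail, (16) and Lemma A.4 show that on $\{D\ge k\}$,

$$\Psi(m_{k+1}^+)\mathbf 1\{D>k\}\le\Psi(m_k^+-J)\mathbf 1_{\mathcal E^c}\,(1-p)^{-U_k/q}.$$

All factors on the right except the last are $\mathcal G_{a+k}$-measurable. Since $0\le U_k\le q$, convexity gives

$$\mathbb E\big[(1-p)^{-U_k/q}\mid\mathcal G_{a+k}\big]\le1+\frac{p(1-f_k)}{1-p}=\frac{1-pf_k}{1-p}.$$

Averaging over the window and using $T\Psi\le(1-p)\Psi$, we obtain

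$$\mathbb E_a[\Psi(m_{k+1}^+);D>k]\le(1-pf_k)\,\mathbb E_a[\Psi(m_k^+);D\ge k].$$

Iterating and applying the first claim of Lemma A.4 proves (8). □

## C PROOFS OF OPTIMALITY AND COVERAGE

### C.1 Worst-case revisit gaps

*Proof of Proposition 3.5.* (a) The upper bound is (7) with $Z=B_u$ and $u\ge-B_u$.

For the lower bound, give one prompt $i\in\mathcal Q_1$ the score $-B_u$ at step 1, and let every other score be $B_u$. At step 2, the prompt $i$ is strictly last. Since $q<s$, a strictly last prompt cannot be selected.

Put $h_1=\lceil2B_u/\beta\rceil-1$. For $1\le k\le h_1$ we have $B_u>-B_u+\beta k$, so the prompts selected at step $1+k$ stay strictly ahead of $i$. After step $1+h_1$, the target is therefore still waiting and has lower rank $n$. By (3), its mean revisit gap is at least $h_1+n/q\ge2B_u/\beta+n/q-1$.

(b) Give all prompts in $\mathcal Q_1$ the score $u$, let $i$ be one of them, and take $a=1$. Since $u\le0$, we have $m^-=n-q+1$. For $k\ge1$, give all prompts selected at step $1+k$ the same score $Z_k$, a fresh independent copy of $Z$. Assumption 3.3 holds. Also $\beta\le\lambda q/s\to0$, so (7) gives $\limsup\beta\,\mathbb E_aD\le\nu(u)-u$.

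Fix $0<x<\nu(u)-u$, and put

$$K=\lfloor x/\beta\rfloor,\qquad W=\#\{k\le K:Z_k\le u+\beta k\}.$$

The lower rank can fall only at steps counted by $W$, and then by at most $q$. By Riemann approximation, $\beta\,\mathbb EW\to\int_u^{u+x}F<\lambda$. Also $\operatorname{Var}(\beta W)\le\beta^2K\to0$. Since $qW/n=\beta W/\lambda$, there is a constant $\zeta\in(0,1)$ such that $n-q+1-qW\ge\zeta n$ with probability tending to one. By (17),

$$\mathbb P_a(D\le K)\le o(1)+\sum_{k\le K}\mathbb P_a(D=k,\ m_k^-\ge\zeta n)\le o(1)+K\gamma_{\lceil\zeta n\rceil}.$$

In $r$ draws without replacement from a zero–one population, the sample mean falls at least $y>0$ below the population mean with probability at most $e^{-2ry^2}$ (Hoeffding, 1963). Taking $r=s-1$ and using $q/s\to0$ gives $\gamma_{\lceil\zeta n\rceil}\le p\,e^{-(2\zeta^2-o(1))s}$. As $Kp\le xs/\lambda$, we conclude that $\mathbb P_a(D\le K)\to0$. Hence $\liminf\beta\,\mathbb E_aD\ge x$. Let $x$ increase to $\nu(u)-u$. □

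### C.2 Coverage

*Proof of Theorem 3.6.* For each fixed window, the map $x\mapsto x-\min\{q,|\mathcal B\cap[x]|\}$ is nondecreasing. So the chain $N$ is stochastically monotone.

*Age-aware selection.* Put $t_0=t-K-h_0$. For $r>t_0$, let

$$C_r=\{j:v_j^r\ge-B_u+\beta(r-t_0)\}.$$

This set contains every prompt not selected in steps $t_0+1,\dots,r-1$. Its members strictly outrank all other prompts, so exactly $\min\{q,|\mathcal B_r\cap C_r|\}$ of them are selected at step $r$. Unselected prompts neither enter nor leave the set.

If $r\ge t_0+h_0+1$, a prompt selected at step $r$ next has priority at most

$$B_u+\beta<-B_u+\beta(r+1-t_0),$$

so it lies outside $C_{r+1}$. Thus $|C_r|$ follows the chain $N$ for the $K$ transitions from $r=t_0+h_0+1$ to $r=t+1$. It starts at a value at most $n$, so $A_t(K+h_0)\le|C_{t+1}|\preceq N_K$.

*Any online rule.* Track the set $C$ of prompts not selected after step $t-K$. It starts with $n$ members and loses at most $\min\{q,|\mathcal B_r\cap C|\}$ at step $r$. Given the past, its next size is stochastically at least one transition of $N$ from $|C|$. Induction and stochastic monotonicity give $N_K\preceq A'_t(K)$. This proves (9).

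*Upper bound on the coverage time.* By telescoping and (20),

$$\mathbb P(N_K>0)\le\mathbb EN_K=\sum_{m=1}^nS_K(m)\le(1-p)^{K-c}\sum_{m=1}^ne^{\ell b(m)}.$$

We have $b(m)\le b(x)+1$ for $x\in[m-1,m]$. Using $\ell\ge p$,

$$\sum_{m=1}^ne^{\ell b(m)}\le e^\ell\int_0^ne^{\ell b(x)}dx=e^\ell\Big(\frac qp+\frac q\ell\big(e^{\ell b(n)}-1\big)\Big)\le\frac qp\,e^{\ell(b(n)+1)}=e^{\ell(K^*+1)}.$$

With (9), this proves the first inequality in (10).

*Lower bound on the coverage time.* Realize $N$ as a set of labeled prompts from which each window removes as many as it can, up to $q$. After $L=\lfloor b(n)\rfloor$ steps, at least $q/p$ prompts remain. In particular, $N_K>0$ for $K\le L$.

For $K>L$, condition on the first $L$ steps. Let $W$ count the remaining prompts that miss all of the next $K-L$ windows. Then $W\le N_K$ and $\mathbb EW\ge(q/p)(1-p)^{K-L}$. Two given prompts both miss a window with probability at most $(1-p)^2$, so $\operatorname{Var}W\le\mathbb EW$. Chebyshev's inequality gives $\mathbb P(W=0)\le1/\mathbb EW$. Removing the conditioning,

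$$\mathbb P(N_K=0)\le\frac pq(1-p)^{L-K}\le(1-p)^{K^*-K-1}.$$

With (9), this proves the second inequality in (10). □
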